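\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{note}{Notations}
\newtheorem{hypothesis}{Assumption}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Yv}{\boldsymbol{\mathsf{Y}}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\mc}{\boldsymbol{\zeta}}
\newcommand{\Xb}{\overline{\mathsf{X}}}
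\newcommand{\Xbv}{\overline{\boldsymbol{\mathsf{X}}}}
\newcommand{\Xh}{\widehat{\mathsf{X}}}
\newcommand{\Xhv}{\widehat{\boldsymbol{\mathsf{X}}}}
\newcommand{\apure}{\mathsf{APURE}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\title{Risk Estimates for Autoregressive Poisson Observations:\\ A Short Proof of Asymptotic Unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reproduction number estimators have to be tuned from dependent counts, with no access to the truth. To that end, Pascal and Vaiter introduced data-driven estimates of the prediction and estimation risks under a time-varying autoregressive Poisson model, and derived their asymptotic unbiasedness from an approximate Stein-type lemma. This note gives a complete proof, about one page long, which uses no Stein identity. The bias reduces exactly to a difference of cross terms, and these agree in the limit because the observations concentrate and one additional count is undetectable. Discontinuous estimators, nonlinear memory functions and time-varying scale parameters are covered. The original statement leaves open how the limit is taken. Here, its integrability assumption is required uniformly and, unless the estimator is a fixed continuous function, the scale parameters obey a mild balance condition. Counterexamples show that the statement is false if either requirement is dropped. The assumption on the memory functions is weakened, so as to include the linear epidemic model.
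\end{abstract}

\tableofcontents

\section{Introduction}

\noindent\textbf{Context.}
In the epidemic model of Cori et al.~\cite{cori}, each new infection count is conditionally Poisson, and its mean is the current reproduction number times a weighted sum of earlier counts. Penalized likelihood estimators of the reproduction number~\cite{nonsmooth,convrt} depend on a regularization parameter, which one would like to select by minimizing a quadratic risk. As the risk involves the unknown truth, it has to be estimated. Pascal and Vaiter~\cite{pv} proposed the \emph{Autoregressive Poisson Unbiased Risk Estimates} ($\apure$) for a large class of such models. Their main result~\cite[Theorem~1]{pv} is that the bias of these estimates vanishes with the scale parameters of the Poisson noise.

\medskip
\noindent\textbf{Related works.}
Unbiased risk estimation goes back to Stein~\cite{stein}, and it is classical that the difficulty lies in the cross term of the squared error~\cite{efron}. For independent Poisson counts this term is handled by the identity of Chen~\cite{chen} and Hudson~\cite{hudson}, which underlies Poisson risk estimates in imaging~\cite{luisier}; see~\cite{olt} for a recent account and a bootstrap alternative. The identity fails under autoregression, since changing one count changes the law of the later ones.

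The argument of~\cite{pv}, which appears to be the only one in the literature, builds an approximate substitute. Expectations are written as nested sums, the future is summed out, an index is shifted, and the shifted memory terms are replaced by the unshifted ones. The resulting lemma is then applied three times for each of the two risks. No error bound is given for the replacement, although the memory terms are raised to powers that diverge in the limit.

The tools used below are standard. Comparing a lattice distribution with its unit translate is a familiar step in discrete approximation; Socoll and Barbour~\cite[Section~3]{socoll} carry it out for Markov population processes by comparing matched paths. The coupling is the usual maximal coupling~\cite{lindvall}, whose construction is recalled where it is needed.

\medskip
\noindent\textbf{Contributions and outline.}
The present proof compares the true and estimated cross terms \emph{as random variables}. When the noise vanishes, each observation is close to its conditional mean, and the only remaining difference is that the estimator is evaluated with one count removed. A continuous estimator is insensitive to this change. For an arbitrary estimator, the observations are coupled with a copy having one more count, which cancels the removal. Both risks are treated at once, with no summation by parts and no result borrowed from~\cite{pv}.

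Some care is needed with the statement itself. If integrability is required only at each fixed noise level, or if the scale parameters vanish at unrelated speeds, then \cite[Theorem~1]{pv} is false. Theorem~\ref{thm:main} below has the same model, risk estimates and conclusions, makes these two points precise, and asks less of the memory functions.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:risk} states the results, and Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof of the main theorem. Section~\ref{sec:scope} gives the counterexamples, and Section~\ref{sec:epi} checks the hypotheses for the reproduction number estimator used in~\cite{pv}.

\begin{note}
The canonical basis of $\RR^T$ is $(\ev_t)$, and $\partial_t$ is the derivative in $y_t$. The limit $\av\to\boldsymbol 0$ is taken along an arbitrary sequence of vectors with positive entries. Uniform integrability and the symbol $O_\Prob$ (boundedness in probability) refer to that sequence. Functions written without argument are evaluated at the observations $\Yv$.
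\end{note}

\section{Time-varying autoregressive Poisson models}
\label{sec:model}

\subsection{Observation model}

\begin{definition}[{\cite[Definition~1 and Equation~(10)]{pv}}]
Fix a horizon $T$, a reproduction coefficient $\Xbv\in\RR_+^T$ and continuously differentiable memory functions $\Psi_t(\yv)=\Psi_t(y_1,\dots,y_{t-1})$, where $\Psi_1$ is a positive constant. The conditional means $\mu_t=\Xb_t\Psi_t$ are taken nonnegative on $\RR_+^T$. Observations with scale parameters $\av=(\alpha_1,\dots,\alpha_T)$ are generated by
\begin{equation}
\label{eq:model}
\Y_t\mid \Y_1,\dots,\Y_{t-1}\ \sim\ \alpha_t\,\mathrm{Poisson}\big(\mu_t(\Yv)/\alpha_t\big),\qquad t=1,\dots,T.
\end{equation}
\end{definition}

Given the past, $\Y_t$ has mean $\mu_t$ and variance $\alpha_t\mu_t$. On the lattice $\prod_s\alpha_s\mathbb N$, and with $0^0=1$, the mass function of $\Yv$ is\footnote{The divisions of $\mu_s$ by $\alpha_s$, which the model imposes, are missing from~\cite[Equation~(21)]{pv}.}
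\begin{equation}
\label{eq:pmf}
p(\yv)=\prod_{s=1}^T \mathrm e^{-\mu_s(\yv)/\alpha_s}\,\frac{(\mu_s(\yv)/\alpha_s)^{y_s/\alpha_s}}{(y_s/\alpha_s)!}.
\end{equation}
The \emph{noiseless trajectory} $\yv^*$ is defined recursively by $y_t^*=\mu_t(y_1^*,\dots,y_{t-1}^*)$.

\subsection{Estimators and risks}

An estimator is any function $\Xhv:\RR_+^T\to\RR^T$. It may depend on $\av$, and on hyperparameters, which are omitted from the notation. Its loss and risk are
\begin{equation}
\label{eq:risk}
\ell=\sum_{t=1}^T w_t\big(\Psi_t\Xh_t-\mu_t\big)^2,\qquad \risk=\E[\ell].
\end{equation}
The weights $w_t=1$ give the \emph{prediction} risk. The weights $w_t=\Psi_t^{-2}$ give the \emph{estimation} risk $\E\lVert\Xhv-\Xbv\rVert_2^2$; in that case it is assumed, as in~\cite{pv}, that $\Psi_t(\Yv)\ne0$ almost surely. In both cases, $w_t$ depends only on the observations before time $t$.

\section{Asymptotically unbiased risk estimators}
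\label{sec:risk}

\subsection{General framework}

For a function $f$, write $f^{-t}(\yv)=f(\yv-\alpha_t\ev_t)$, with $y_tf^{-t}(\yv)=0$ when $y_t=0$. For the two choices of weights, the estimates $\apure^{\mathcal P}$ and $\apure^{\mathcal E}$ of~\cite[Theorem~1]{pv} read
\begin{equation}
\label{eq:apure}
\apure=\sum_{t=1}^T w_t\Big[\big(\Psi_t\Xh_t\big)^2-2\,\Psi_t\Xh_t^{-t}\,\Y_t+\Y_t(\Y_t-\alpha_t)\Big].
\end{equation}
With $\Theta_t=w_t\Psi_t\Xh_t$, the cross terms of~\eqref{eq:risk} and~\eqref{eq:apure} are respectively
\begin{equation*}
U_t(\yv)=\mu_t(\yv)\,\Theta_t(\yv)\qquad\text{and}\qquad V_t(\yv)=y_t\,\Theta_t(\yv-\alpha_t\ev_t).
\end{equation*}

\begin{hypothesis}
\label{hyp:int}
The risk is finite for each $\av$ and, for every $t$, the cross terms $U_t(\Yv)$ and $V_t(\Yv)$ are uniformly integrable.
\end{hypothesis}

\begin{hypothesis}
\label{hyp:mem}
For every $s$, either $\mu_s(\yv^*)>0$ or $\mu_s\equiv0$ on $\RR_+^T$.
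\end{hypothesis}

Assumption~\ref{hyp:int} is the uniform counterpart of~\cite[Assumption~1]{pv}, whose role is to make all the terms integrable. It holds, for instance, when the risk is finite and the cross terms are bounded in $L^q$ for some $q>1$.

Assumption~\ref{hyp:mem} is weaker than~\cite[Assumption~2]{pv}, which asks that $|\alpha_t\partial_t\Psi_s|\ll|\Psi_s|$ on the whole orthant. Indeed, if $\ll$ entails strict inequality, then $\Psi_s$ has no zero there. If it stands for a bound $|\alpha_t\partial_t\Psi_s|\le\varepsilon|\Psi_s|$, then Gr\"onwall's inequality along segments shows that $\Psi_s$ has no zero or vanishes identically.

\subsection{A coupling lemma}

One more count at time $t$ moves a later conditional mean $\mu_s$ by $O(\alpha_t)$, whereas $\Y_s$ fluctuates on the scale $\sqrt{\alpha_s}$. Accordingly, the scale parameters are called \emph{balanced} if
\begin{equation}
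\label{eq:balance}
\alpha_t^2/\alpha_s\longrightarrow0\qquad\text{for all }t<s.
\end{equation}
This is automatic when the $\alpha_t$ are equal, as in the experiments of~\cite{pv}, and more generally when their ratios stay bounded.

\begin{lemma}
\label{lem:coupling}
Let $\Yv$ follow Model~\eqref{eq:model} and let $\av\to\boldsymbol0$.
\begin{itemize}
\item[(a)] $\Yv\to\yv^*$ in probability, and $\Y_s-\mu_s=O_\Prob(\sqrt{\alpha_s})$ for every $s$.
\item[(b)] Suppose that Assumption~\ref{hyp:mem} and~\eqref{eq:balance} hold, and that $y_t^*>0$. Then $\Yv$ can be coupled with a vector $\Yv'$ of the same law so that $\Prob(\Yv'=\Yv+\alpha_t\ev_t)\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\subsection{Prediction and estimation risk estimators}

\begin{theorem}[{Precise form of~\cite[Theorem~1]{pv}}]
\label{thm:main}
Let $\Yv$ follow Model~\eqref{eq:model} and let $\av\to\boldsymbol0$. Consider either the prediction or the estimation risk, under Assumptions~\ref{hyp:int} and~\ref{hyp:mem}. Suppose that at least one of the following holds:
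\begin{itemize}
\item[(i)] the scale parameters are balanced, the estimator being arbitrary;
\item[(ii)] the estimator does not depend on $\av$ and is continuous at $\yv^*$, the scale parameters being arbitrary.
\end{itemize}
Then $\apure$ is integrable and
\begin{equation}
\label{eq:limit}
\E[\apure]-\risk\longrightarrow0.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Monte Carlo risk estimators}

Let $\mc\sim\mathcal N(\boldsymbol0,\mathbf I)$ be independent of $\Yv$. The Finite Difference Monte Carlo estimates $\apure_{\mc}$ of~\cite{pv} are obtained from~\eqref{eq:apure} by replacing $\Xh_t^{-t}$ with $\Xh_t-\alpha_t\zeta_t\sum_s\zeta_s\partial_s\Xh_t$. They are covered by the same argument.

\begin{theorem}[{Precise form of~\cite[Theorem~2]{pv}}]
\label{thm:mc}
Let $\Xhv$ be continuously differentiable and not depend on $\av$. Suppose that Assumptions~\ref{hyp:int} and~\ref{hyp:mem} hold, with $\widetilde V_t=\Y_t(\Theta_t-\alpha_t\partial_t\Theta_t)$ in place of $V_t$. Then, for either risk, $\E_{\Yv}\E_{\mc}[\apure_{\mc}]-\risk\to0$ as $\av\to\boldsymbol0$.
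\end{theorem}

\begin{proof}
See Appendix~\ref{app:mc}.
\end{proof}

\section{Role of the hypotheses}
\label{sec:scope}

This section explains the formulation of Theorem~\ref{thm:main}. It is not used in the proof.

\subsection{Counterexamples}

Take $T=2$, $\Xbv=(1,1)$, $\Psi_1=1$ and $\Psi_2=1+y_1$. Since $|\alpha_1\partial_1\Psi_2|\le\alpha_1\Psi_2$, Assumption~2 of~\cite{pv} holds uniformly on the orthant. Let $\Xh_2=1$, so that $U_2$ and $V_2$ are bounded in $L^2$ and have the same mean. By the exact formula~\eqref{eq:bias} of Appendix~\ref{app:main}, the bias is, for both risks,
\begin{equation}
\label{eq:two}
\E[\apure]-\risk=2\,\E\big[\Xh_1(\Yv)-\Y_1\Xh_1(\Yv-\alpha_1\ev_1)\big].
\end{equation}
Let $D(\yv)=y_2-y_1-1$, and note that $\E[D\mid\Y_1]=0$ and $D(\yv-\alpha_1\ev_1)=D(\yv)+\alpha_1$.

\begin{example}[The limit concerns the difference, not the ratio]
\label{ex:ratio}
Let $\alpha_1=\alpha_2=\alpha$ and $\Xh_1=1+D$. Then $\risk=\E[D^2]=2\alpha$, while~\eqref{eq:two} equals $-2\alpha$. Thus $\E[\apure]/\risk=0$ for every $\alpha$.
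\end{example}

\begin{example}[Conditions (i) and (ii) cannot both be dropped]
Let $\alpha_2=\alpha_1^2$ and let $\Xh_1$ be the indicator of $\{D>0\}$. Assumptions~\ref{hyp:int} and~\ref{hyp:mem} hold, as do Assumptions~1 and~2 of~\cite{pv}. Since $\Y_1\to1$ in $L^2$, the central limit theorem for the Poisson law, applied conditionally on $\Y_1$, shows that $D/\alpha_1$ converges in law to $G\sim\mathcal N(0,2)$. The bias therefore tends to $2\,\Prob(G>0)-2\,\Prob(G>-1)<0$.
\end{example}

\begin{example}[Integrability at each $\av$ is not enough]
For $n\ge2$, let $\varphi_n\geq 0$ be a smooth function, equal to $1$ near $\zv_n=(1/n,n)$ and supported in the disc of radius $n^{-2}$ around $\zv_n$. On that disc, $0<y_1<1/(n-1)$. Hence, for any $c_n>0$, the function $\Xh_1=\sum_nc_n\varphi_n$ is smooth, and its support contains finitely many points of each lattice. All the terms are thus integrable for \emph{every} $\av$.

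Take $\av=(1/n,1/n)$, so that (i) and (ii) both hold. The lattice misses the discs of index larger than $n$, and meets the $n$th disc only at $\zv_n$. By~\eqref{eq:pmf}, the bias~\eqref{eq:two} equals
\[
2c_n\,p(\zv_n)\Big[1-\mathrm e^{-1}\Big(\frac{n+2}{n+1}\Big)^{n^2}\Big]
\]
plus a term involving only $c_2,\dots,c_{n-1}$. The bracket is nonzero because $\mathrm e$ is irrational. Choosing the $c_n$ successively large enough makes the bias unbounded. The same applies to $\apure_{\mc}$, for which the bracket is $1-1/n$.
\end{example}

\subsection{A converse statement}

For the estimation risk, $U_t=\Xb_t\Xh_t$ is uniformly integrable as soon as $\risk$ stays bounded. For nonnegative estimators and memory functions, the requirement on $V_t$ is then exactly what the conclusion demands.

\begin{proposition}
Keep the hypotheses of Theorem~\ref{thm:main}, except that the $V_t$ are only assumed integrable for each $\av$. If $\Theta_t\ge0$ for all $t$, then~\eqref{eq:limit} holds if and only if all the $V_t$ are uniformly integrable.
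\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Conversely, the variables $\Delta_t=V_t(\Yv')-U_t(\Yv)$ of Appendix~\ref{app:main} tend to $0$ in probability without any assumption on $V_t$. Their negative parts are at most $U_t$, hence tend to $0$ in $L^1$. If~\eqref{eq:limit} holds, then $\sum_t\E[\Delta_t]\to0$ by~\eqref{eq:bias}, so their positive parts also tend to $0$ in $L^1$. Thus $V_t(\Yv')=U_t+\Delta_t$ is uniformly integrable.
\end{proof}

\section{Application to epidemiology}
\label{sec:epi}

The epidemic model has linear memory functions $\Psi_t(\yv)=\sum_{s<t}\psi_sy_{t-s}$ for $t\ge2$, with $\psi_s\ge0$ and $\psi_1>0$. These violate~\cite[Assumption~2]{pv} at $\yv=\boldsymbol0$. For a constant scale parameter $\alpha\le1$, the estimator used in~\cite{pv} minimizes
\begin{equation}
\label{eq:var}
F(\boldsymbol x)=\frac1\alpha\sum_{t=1}^T\Big(x_t\Psi_t(\yv)-y_t\ln\big(x_t\Psi_t(\yv)\big)\Big)+\lambda\lVert\mathbf D_2\boldsymbol x\rVert_1
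\end{equation}
over $\RR_+^T$, where $\mathbf D_2$ is the second difference operator and $0\ln0=0$. Let $\Xhv(\yv)$ be any minimizer, and set $\Xhv(\yv)=\boldsymbol0$ if $F$ attains no finite minimum.

\begin{proposition}
If all $\Xb_t$ are positive then, for any $\lambda\ge0$, possibly depending on $\alpha$, the prediction risk estimate of this estimator satisfies~\eqref{eq:limit} as $\alpha\to0$.
\end{proposition}

\begin{proof}
Condition (i) holds, and so does Assumption~\ref{hyp:mem}, since $y_t^*\ge\Xb_t\psi_1y_{t-1}^*>0$ by induction. At a finite minimum, the derivative of $c\mapsto F(c\Xhv)$ vanishes at $c=1$, that is,
\[
\sum_t\Xh_t\Psi_t+\alpha\lambda\lVert\mathbf D_2\Xhv\rVert_1=\sum_ty_t .
\]
Hence $0\le\Theta_t(\yv)\le\lVert\yv\rVert_1$ on $\RR_+^T$, and $\ell$, $U_t$, $V_t$ are at most a constant times $1+\lVert\Yv\rVert_1^2$. Given the past, $\Y_t$ has fourth moment $\mu_t^4+6\alpha\mu_t^3+7\alpha^2\mu_t^2+\alpha^3\mu_t\le15(1+\mu_t^4)$. By induction, $\Yv$ is bounded in $L^4$. So $\ell$, $U_t$, $V_t$ are bounded in $L^2$, which gives Assumption~\ref{hyp:int}.
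\end{proof}

\section{Conclusion and perspectives}

The asymptotic unbiasedness of the risk estimates of Pascal and Vaiter follows from the concentration of the observations, together with one likelihood ratio when the estimator is not continuous. No Stein identity is needed because the statement concerns only the leading order: as Example~\ref{ex:ratio} shows, the bias can be as large as the risk when the latter is itself of order $\alpha$. A natural next step is to correct the estimates at that order, by accounting for the effect of each count on the later ones.

\appendix

\section{Coupling lemma}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
(a) Chebyshev's inequality, applied given the past, yields
\[
\Prob\big(|\Y_s-\mu_s|>M\sqrt{\alpha_s\mu_s}\big)\le M^{-2}\qquad\text{for all }M>0.
\]
If $\Y_u\to y_u^*$ in probability for all $u<s$, then $\mu_s\to y_s^*$ in probability by continuity. Hence $\Y_s-\mu_s=O_\Prob(\sqrt{\alpha_s})$ and $\Y_s\to y_s^*$ in probability. The claim follows by induction on $s$.

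(b) Write $\yv^+=\yv+\alpha_t\ev_t$ and $S=\{s>t:\mu_s\not\equiv0\}$. For $s\in S$, the function $\ln\mu_s$ is Lipschitz near $\yv^*$ by Assumption~\ref{hyp:mem}. By (a), on an event of probability tending to one, $\delta_s=\ln\mu_s(\Yv^+)-\ln\mu_s(\Yv)$ is therefore well defined and $O(\alpha_t)$. Passing from $\Yv$ to $\Yv^+$ changes only the factors of~\eqref{eq:pmf} with index in $\{t\}\cup S$, so that on this event
\begin{equation*}
r:=\frac{p(\Yv^+)}{p(\Yv)}=\frac{\mu_t}{\Y_t+\alpha_t}\,
\exp\bigg(\sum_{s\in S}\frac{(\Y_s-\mu_s)\,\delta_s-\mu_s\,(\mathrm e^{\delta_s}-1-\delta_s)}{\alpha_s}\bigg).
\end{equation*}
By (a), the prefactor tends to $1$ in probability, and the $s$th summand is $O_\Prob(\alpha_t/\sqrt{\alpha_s}+\alpha_t^2/\alpha_s)$. Thus $r\to1$ in probability, by~\eqref{eq:balance}.

Now put mass $\min\{p(\yv),p(\yv^+)\}$ on each pair $(\yv,\yv^+)$. Both marginals of this measure are at most $p$. Adding the normalized product of the two deficits, if they are nonzero, gives a joint law for $(\Yv,\Yv')$ with both marginals equal to $p$. By bounded convergence,
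\[
\Prob(\Yv'=\Yv^+)\ \ge\ \sum_{\yv}\min\{p(\yv),p(\yv^+)\}=\E[\min\{1,r\}]\longrightarrow1.\qedhere
\]
\end{proof}

\section{Prediction and estimation risk estimators}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtracting the loss~\eqref{eq:risk} from~\eqref{eq:apure} gives
\[
\apure-\ell=2\sum_t(U_t-V_t)+\sum_tw_t\big(\Y_t(\Y_t-\alpha_t)-\mu_t^2\big).
\]
Given the past, the nonnegative variable $w_t\Y_t(\Y_t-\alpha_t)$ has mean $w_t\mu_t^2$, which is integrable because $w_t\mu_t^2\le\ell+2U_t$. Hence $\apure$ is integrable and, for every $\av$,
\begin{equation}
\label{eq:bias}
\E[\apure]-\risk=2\sum_t\big(\E[U_t]-\E[V_t]\big).
\end{equation}

Fix $t$. It suffices to find $\Yv'$ with the same law as $\Yv$ such that
\[
\Delta_t:=V_t(\Yv')-U_t(\Yv)\longrightarrow0\quad\text{in probability}.
\]
Indeed, $\Delta_t$ is uniformly integrable by Assumption~\ref{hyp:int}, so that $\E[V_t]-\E[U_t]=\E[\Delta_t]\to0$. If $\mu_t\equiv0$, then $U_t=V_t=0$ and $\Yv'=\Yv$ works. Otherwise $y_t^*>0$, and in particular $\Psi_t(\yv^*)\neq0$.

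In case (ii), take $\Yv'=\Yv$ again. As $\Theta_t$ is continuous at $\yv^*$, both $U_t$ and $V_t$ tend in probability to $y_t^*\,\Theta_t(\yv^*)$, by Lemma~\ref{lem:coupling}(a).

In case (i), take $\Yv'$ from Lemma~\ref{lem:coupling}(b). With probability tending to one, $\Yv'-\alpha_t\ev_t=\Yv$ and $\mu_t>0$, and then
\[
\Delta_t=\Big(\frac{\Y_t+\alpha_t}{\mu_t}-1\Big)\,U_t .
\]
The first factor tends to $0$ in probability by Lemma~\ref{lem:coupling}(a), and the second is bounded in $L^1$.
\end{proof}

\section{Monte Carlo risk estimators}
\label{app:mc}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Since $\mc$ has identity covariance and $w_t\Psi_t$ does not depend on $y_t$, the average $\E_{\mc}[\apure_{\mc}]$ is~\eqref{eq:apure} with the cross term $V_t$ replaced by $\widetilde V_t$. Hence~\eqref{eq:bias} holds with the same replacement. If $\mu_t\equiv0$, then $U_t=\widetilde V_t=0$. Otherwise $\Theta_t$ is continuously differentiable near $\yv^*$, and both $U_t$ and $\widetilde V_t$ tend in probability to $y_t^*\,\Theta_t(\yv^*)$, by Lemma~\ref{lem:coupling}(a). By uniform integrability, so do their expectations.
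\end{proof}

\end{document}
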